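# A Sanov theorem for entanglement distillation by catalytic local operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of entanglement distillation can decay exponentially in the number of noisy copies. For general mixed states, the optimal exponent has been found only under axiomatic classes of operations that separated parties cannot implement. We determine it for local operations and classical communication (LOCC) with a catalyst, meaning a pure state on subexponentially many qubits whose return is included in the error. For every finite-dimensional state $\rho$ and every $r\ge0$, the best exponent at yields above $r$ is the minimum of $D(\sigma\|\rho)$ over single-copy states $\sigma$ with distillable entanglement at most $r$. For two qubits at zero rate, this is the reverse relative entropy of entanglement. When a fixed number of ebits is distilled, the catalyst can be replaced by an auxiliary state with exponentially small entanglement entropy. Such a state also lets LOCC attain the global Sanov exponent of entanglement testing in every finite dimension. Some assistance is necessary: for every mixed entangled two-qubit Werner state, the unassisted exponents are strictly smaller.

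## I. Introduction

Entanglement distillation turns many copies of a noisy state $\rho$ into nearly perfect Bell pairs, or ebits, by local operations and classical communication [1]. Its best asymptotic yield is the distillable entanglement $E_d(\rho)$. Below this yield the error can be made exponentially small, and the best exponent measures the quality of the entanglement that $\rho$ can supply.

Lami, Berta and Regula [2] showed that quality can be easier to quantify than yield. They enlarged LOCC to all non-entangling operations and proved that the error exponent at zero rate is then the reverse relative entropy of entanglement [3],
$$
D(\mathcal S\|\rho)=\min_{\sigma\in\mathcal S}D(\sigma\|\rho).
$$
Here $\mathcal S$ is the set of separable states and $D(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$. The same single-letter quantity is the Sanov exponent of entanglement testing under global measurements. Lin, Li and Fang [4] extended the non-entangling theory to positive rates, where their formula is regularised.

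These protocols measure the two laboratories jointly. The authors of [2] asked for an extension to other operations, and expected bound entanglement to prevent an exact correspondence for LOCC. Rippchen et al. [5] used the reverse relative entropy as a converse for two-way assisted communication and left its achievability open. Exact LOCC exponents are known for pure states [6] and, at high rates, for maximally correlated states [7].

Here we solve the problem for LOCC with a catalyst [8]. The parties borrow a pure state on subexponentially many qubits, and must return it with the same accuracy as the output. For every finite-dimensional state and every rate, the exponent is given by a large deviation rule. Distillation fails with the probability that $\rho^{\otimes n}$ imitates a source $\sigma^{\otimes n}$ from which the requested yield cannot be obtained. The formula has the same form as Marton's exponent for classical lossy compression [9].

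At zero rate we obtain the reverse relative entropy to the set of undistillable states. Thus bound entanglement changes only the set over which one minimises. For two qubits, catalytic LOCC attains exactly the exponent of [2].

The main new tool is a way of removing errors by interference. An approximate protocol runs on the product component of a very weakly entangled state. The small entangled component supplies an amplitude that makes the result exact.

## II. Assisted entanglement distillation and testing

All systems are finite dimensional and logarithms are to base two. We write $\Phi_m=|\Phi_m\rangle\langle\Phi_m|$ for $m$ ebits and $\Phi=\Phi_1$. The *error* of a state $\omega$ with respect to a pure target $\varphi$ is $1-\operatorname{Tr}\omega\varphi$.

### A. Setting of catalytic distillation

A catalytic protocol is a sequence of LOCC channels $\Lambda_n$ and pure bipartite states $C_n$ on $2^{o(n)}$ qubits. If it aims at $m_n$ ebits, its error is
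$$
\varepsilon_n=1-\operatorname{Tr}\big[\Lambda_n(\rho^{\otimes n}\otimes C_n)\,(\Phi_{m_n}\otimes C_n)\big]. \tag{1}
$$
Damage to the catalyst and correlations with it both count as errors. Some size restriction is needed, because large enough catalysts allow entanglement to be embezzled with arbitrarily small error [10]. For $r\geq0$ we define
$$
E_{\rm cat}(\rho,r)=\sup\Big\{\liminf_{n\to\infty}-\tfrac1n\log\varepsilon_n\ \Big|\ \liminf_{n\to\infty}\tfrac{m_n}{n}>r\Big\}.
$$

### B. Setting of seeded distillation and testing

A *seed* is a sequence of auxiliary states whose trace distance from the separable set tends to zero. It need not be returned. Our protocols use seeds of the form
$$
|\tau_{\delta,L}\rangle=\sqrt{1-\delta}\,|00\rangle+\sqrt{\delta/L}\,\sum_{i=1}^L|ii\rangle , \tag{2}
$$
with $\delta=2^{-\Omega(n)}$ and $L=2^{O(n)}$. Their entanglement entropy $h_2(\delta)+\delta\log L$ is exponentially small.

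In seeded distillation, LOCC acts on $\rho^{\otimes n}$ and the seed to produce a fixed number of ebits. In seeded testing, an LOCC measurement on $n$ systems and the seed answers "entangled" or "separable". The probability of answering "entangled" must tend to zero uniformly over all states separable across $A^n:B^n$. The error is the probability of answering "separable" on $\rho^{\otimes n}$. In both tasks the exponent is the supremum of $\liminf_n-\frac1n\log\varepsilon_n$.

### C. Connecting approximate with exact distillation

A seed changes the probability of any event by a vanishing amount. The next lemma shows that this small change can be arranged to remove the whole error.

**Lemma 1.** *Suppose that an LOCC protocol distils $m\ge1$ ebits with error at most $\eta$ from every state supported on a subspace $T$, and that $\delta=2^{m+1}\sqrt\eta$ lies in $(0,1)$. Then, for some finite $L$, LOCC assisted by $\tau_{\delta,L}$ distils $m$ ebits exactly and deterministically from every state supported on $T$.*

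After this conversion, only the weight of the input outside $T$ can cause an error. Minimising that weight is a hypothesis testing problem.

## III. A Sanov theorem for local operations

Our main result is the following.

**Theorem 2.** *For every bipartite state $\rho$ and every $r\geq0$,*
$$
E_{\rm cat}(\rho,r)=\min\big\{D(\sigma\|\rho)\ \big|\ E_d(\sigma)\le r\big\}, \tag{3}
$$
*where $\sigma$ ranges over states of a single copy. Every smaller exponent is attained with catalysts on $O(n)$ qubits. For $r=0$, the value is unchanged if one requires only $m_n\ge1$.*

The appearance of $E_d$ is unavoidable, since the exponent is positive exactly when $r<E_d(\rho)$. No further many-copy limit enters. At zero rate only the set $\mathcal U=\{\sigma:E_d(\sigma)=0\}$ matters. We write $\mathrm{PPT}$ for the set of states with positive partial transpose, so that $\mathcal S\subseteq\mathrm{PPT}\subseteq\mathcal U$. In several cases the formula is fully explicit.

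**Corollary 3.**

*(a) If one party holds a qubit, then $E_{\rm cat}(\rho,0)=D(\mathrm{PPT}\|\rho)$.*

*(b) For all two-qubit and qubit–qutrit states, and for isotropic states in any dimension, $E_{\rm cat}(\rho,0)=D(\mathcal S\|\rho)$.*

*(c) If $\rho$ is maximally correlated, then for every $r\ge0$,*
$$
E_{\rm cat}(\rho,r)=\min\{D(\sigma\|\rho)\mid S(\sigma_B)-S(\sigma)\le r\}.
$$

Both operational interpretations found in [2] also have local versions in which no catalyst is borrowed.

**Theorem 4.** *Let $\rho$ be any bipartite state and fix $m\geq1$.*

*(a) The exponent of seeded LOCC entanglement testing is $D(\mathcal S\|\rho)$.*

*(b) The exponent of seeded LOCC distillation of $m$ ebits is $D(\mathcal U\|\rho)$.*

*(c) If the auxiliary states are only required to approach the PPT set, the exponent in (b) becomes $D(\mathrm{PPT}\|\rho)$.*

*In (a) and (b), every smaller exponent is attained with pure seeds on $O(n)$ qubits whose entanglement entropy is exponentially small.*

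Part (a) matches the exponent of unrestricted measurements. Part (c) matches, for all states, the exponent found in [2] for channels that map PPT states to PPT states.

The assistance cannot be dropped. Consider the two-qubit Werner states $\rho_p=(1-p)\Phi+p(\mathbb 1-\Phi)/3$ with $0<p<\frac12$, for which
$$
D(\mathcal S\|\rho_p)=D(\rho_{1/2}\|\rho_p)=-\log\big(2\sqrt{p(1-p)}\big).
$$
A *PPT channel* is one that stays completely positive when conjugated by the partial transpose. Every LOCC channel has this property.

**Proposition 5.** *For each $0<p<\frac12$ there is $\gamma>0$ such that the exponent for $\rho_p$ is at most $D(\mathcal S\|\rho_p)-\gamma$ in both of the following settings:*

*(a) distillation of at least one ebit by PPT channels, with no catalyst or with maximally entangled catalysts of any size;*

*(b) the catalytic and seeded LOCC tasks above, with auxiliary states on $o(n)$ qubits.*

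The linear size of our catalysts and seeds is therefore optimal in order. The proof adapts the argument by which Barber and Pirandola [11], building on Lami [12], separated the PPT distillation yield from the Rains bound.

## IV. Discussion

Our results give the reverse relative entropy an exact meaning under operations that two separated parties can perform. For two qubits, they provide a single-letter solution of an asymptotic LOCC task that covers every mixed state. The converse in Theorem 2 holds for all catalysts on subexponentially many qubits, while linearly many suffice. The exponent is thus insensitive to where the size limit is drawn.

The limitations are as follows. We do not determine the unassisted LOCC exponent, which Proposition 5 shows to be a different quantity. In general, evaluating (3) requires knowledge of $E_d$, although any bound on $E_d$ gives a bound on the exponent. Our auxiliary states must be prepared as accurately as the desired output, and we make no claim of computational efficiency. A catalyst can, however, be reused: after $M$ runs the total error is at most $M^2\varepsilon_n$.

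It remains open whether the same rule governs secret key distillation and communication over general quantum channels.

## V. Methods

This section describes the ideas and their sources. Complete proofs are in the Supplementary Information.

### A. A subspace on which LOCC almost works

Fix $\lambda$ below the right-hand side of (3). Every state with $D(\sigma\|\rho)\le\lambda$ can be distilled at a rate above $r$. Tomography gives one protocol for all of these states, as in universal distillation [13].

We combine this protocol with the symmetric tests of quantum hypothesis testing [14, 15] and a de Finetti argument in the style of [16, 17]. The result is a subspace $T_n$ that carries all but $2^{-n\lambda}$ of the weight of $\rho^{\otimes n}$. On it, the protocol has worst-case error $2^{-cn}$, where $c>0$ may be far smaller than $\lambda$.

### B. Removing the error by interference

On a given transcript, write the output vector as $g+b$, where $g$ is correct and $b$ is erroneous. The entangled component of the seed can implement any global operation by teleportation. We let it prepare $\sqrt t\,g-b/\sqrt t$ while announcing the same transcript. If Bob keeps a flag recording the component, the state is proportional to
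$$
|0\rangle(g+b)+|1\rangle\big(\sqrt t\,g-b/\sqrt t\big)
=\big(|0\rangle+\sqrt t\,|1\rangle\big)g+\big(|0\rangle-|1\rangle/\sqrt t\big)b .
$$
The two flag vectors on the right are orthogonal, so Bob detects the error with certainty. If the total weight of $b$ is $\eta$, the seed needs weight only about $t+\eta/t$. A larger flag identifies the error, and Bob corrects it.

Weakly entangled states were used to implement weak nonlocal gates in [18]. Running protocols in superposition is discussed in [19].

### C. Positive rates and the catalyst

At positive rates there are too many errors to identify. We instead use interference to produce exactly a fixed pure state, consisting of many ebits superposed with a small product term. A catalyst then supplies the seed and absorbs that term, at a total cost of seven ebits.

The catalyst is an entanglement battery in the sense of [20]. We give it a two-sided geometric profile, which allows exponentially small error at linear size.

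---

# Supplementary Information

## A. Notation and standard facts

LOCC protocols have finitely many rounds and outcomes. We refine them so that each outcome has one Kraus operator and is announced, and we postpone all discarding to the end. A protocol then has Kraus operators $V_x:AB\to A'B'$, indexed by transcripts $x\in\mathcal X$, with $\sum_xV_x^\dagger V_x=\mathbb 1$. Its *size* is $|A|\,|A'|\,(|\mathcal X|+1)$.

For a pure target and a fixed auxiliary state, the error on input $\omega$ is $\operatorname{Tr}N\omega$ for an *error operator* $0\le N\le\mathbb 1$. We identify subspaces with their projectors. If a protocol is exact on $T$, then $N\le\mathbb 1-T$. Under composition, square roots of errors add at most, by the triangle inequality for the purified distance.

We use the following known facts.

**(F1)** [21] If $\lambda>D(\sigma\|\rho)$, there is $c>0$ such that, for large $n$, every $0\le N\le\mathbb 1$ with $\operatorname{Tr}N\rho^{\otimes n}\le2^{-n\lambda}$ has $\operatorname{Tr}N\sigma^{\otimes n}\le2^{-cn}$.

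**(F2)** [1] A state with error at most $\xi$ with respect to $\Phi_m$ has $E_d\ge m(1-2\xi)-1$, by twirling and hashing.

**(F3)** [22] A $d\times d$ state whose overlap with a maximally entangled state exceeds $1/d$ is distillable. The isotropic state with overlap $1/d$ is separable.

**(F4)** [23, Theorem 2] For any set $\mathcal E$ of Pauli operators on $u$ qubits, there is an LOCC protocol that produces at least $u-\log|\mathcal E|-2$ perfect ebits from every vector $(\mathbb 1\otimes P)|\Phi_u\rangle$ with $P\in\mathcal E$. Each party makes at most $u$ binary measurements.

**(F5)** [24] A pure state can be converted deterministically into another by LOCC if its Schmidt probabilities are majorised by those of the target.

**(F6)** [13, Corollary S7] $E_d$ is lower semicontinuous. In particular, $\mathcal U$ is closed and the minimum in (3) is attained.

The next statement is a case of [25, Lemma 2.2]. We include its short proof.

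**Lemma 6.** $E_d(\sigma\otimes\Phi)\le E_d(\sigma)+1$.

**Proof.** Suppose $E_d(\sigma\otimes\Phi)>1+r$ with $r>0$. Then $\sigma^{\otimes n}\otimes\Phi_n$ yields $k\ge(1+r)n$ ebits with vanishing error. Replace $\Phi_n$ by the separable isotropic state of (F3), which dominates $2^{-n}\Phi_n$. For large $n$ the output overlap is at least $2^{-n-1}>2^{-k}$, so $\sigma$ is distillable.

Hence $\Phi_n$ can be obtained from $bn$ copies of $\sigma$ for some constant $b$. Running the protocol $M$ times and recycling $n$ ebits each time gives $E_d(\sigma)\ge Mr/(M+b)$. Let $M\to\infty$. ∎

## B. Interference with a seed

### 1. A key tool: the interference lemma

**Lemma 7.** *Let $(V_x)_{x\in\mathcal X}$ be an LOCC protocol of size $L$, let $T$ be a subspace of its input, and let $F$ be a system of Bob's with a unit vector $|v\rangle$. Suppose that $0<\delta<1$ and that the operators $Z_x:T\to FA'B'$ satisfy*
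$$
\langle v|_FZ_x=V_x|_T,\qquad \sum_xZ_x^\dagger Z_x\le\frac{\mathbb 1_T}{1-\delta}. \tag{4}
$$
*Then there is an LOCC instrument on the input and $\tau_{\delta,L}$, with outcomes in $\mathcal X\cup\{\perp\}$, such that:*

*(i) On $T$, outcome $x$ has Kraus operator $\sqrt{1-\delta}\,Z_x$. Outcome $\perp$ leaves $A'B'$ in any pure state $\vartheta$ chosen in advance.*

*(ii) If the seed is replaced by $|00\rangle$, outcome $x$ has Kraus operator $|v\rangle\otimes V_x$ on the whole input space.*

**Proof.** On $T$ define
$$
W_x=\sqrt{\tfrac{1-\delta}{\delta}}\,\big(Z_x-|v\rangle\otimes V_x\big),
$$
and extend $W_x$ by zero. By (4), $\langle v|W_x=0$ and $\sum_xW_x^\dagger W_x\le\mathbb 1$. Enlarge $F$ by a direct summand isomorphic to the input space, and set
$$
W_\perp=\Big(\mathbb 1-\sum_xW_x^\dagger W_x\Big)^{1/2}\otimes|\vartheta\rangle ,
$$
where the first factor maps into that summand. Add $\perp$ to the protocol as a terminal first-round outcome with $V_\perp=0$. From now on $x$ includes $\perp$, so that $\sum_xW_x^\dagger W_x=\mathbb 1$.

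Each party's half of the seed has a sector 0, spanned by $|0\rangle$, and a sector 1, spanned by the other basis vectors. The two parties are always in the same sector. By taking direct sums of Kraus operators, a party can run one instrument in sector 0 and another, with the same outcome set, in sector 1.

*Step 1.* In sector 1, Alice teleports $A$ to Bob. He applies the isometry $\sum_xW_x\otimes|x\rangle|x\rangle$, and teleports $A'$ and one copy of $x$ back. This uses a maximally entangled state of rank $L$.

Each Bell measurement with $M$ outcomes is paired with the Kraus operators $\mathbb 1/\sqrt M$ in sector 0. Every outcome of a teleportation, followed by its correction, also acts as $1/\sqrt M$ times the identity. The two sectors therefore acquire the same factor. Whatever the outcomes, an input $\psi$ becomes
$$
\sqrt{1-\delta}\,\psi\ \oplus\ \sqrt\delta\,\sum_xW_x\psi\otimes|x\rangle|x\rangle .
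$$

*Step 2.* In sector 0 the parties run the given protocol. Whenever a party announces an outcome, that party obtains it in sector 1 by projectively reading the next symbol of the stored transcript. After the full transcript $x$, the stored copies are in a known state and can be removed. Bob appends $|v\rangle_F$ in sector 0. Recording the sectors in qubits $a$ and $b$, we have
$$
\sqrt{1-\delta}\,|00\rangle_{ab}\,|v\rangle\otimes V_x\psi+\sqrt\delta\,|11\rangle_{ab}\,W_x\psi .
$$

*Step 3.* Alice measures $a$ in the basis $|\pm\rangle$, and Bob corrects the sign on $b$. He then flips $b$ conditionally on $F$ being orthogonal to $|v\rangle$. Since $\langle v|W_x=0$, this resets $b$ and leaves
$$
\sqrt{1-\delta}\,|v\rangle\otimes V_x\psi+\sqrt\delta\,W_x\psi .
$$
For $\psi\in T$ and $x\ne\perp$ this equals $\sqrt{1-\delta}\,Z_x\psi$. For $x=\perp$ the state of $A'B'$ is $\vartheta$. This proves (i). If the seed is replaced by $|00\rangle$, only sector 0 is present, which gives (ii). ∎

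### 2. Proof of Lemma 1

Let $N$ be the error operator, so that $TNT\le\eta T$, and put $t=\delta/2=2^m\sqrt\eta$. Let $\Pi_0=\Phi_m,\Pi_1,\dots,\Pi_{4^m-1}$ be the Bell projectors on the output pairs. Set $p_0=1-t$ and $p_j=t/(4^m-1)$ for $j\ge1$, and define
$$
|v\rangle=\sum_j\sqrt{p_j}\,|j\rangle,\qquad Z_x=\sum_jp_j^{-1/2}\,|j\rangle\otimes\Pi_jV_x|_T .
$$
Then $\langle v|Z_x=V_x|_T$, and
$$
\Big\|\sum_xZ_x^\dagger Z_x\Big\|\le\frac1{1-t}+\frac{4^m\eta}{t}=\frac1{1-t}+t\le\frac1{1-2t}.
$$
Apply Lemma 7, choosing $\vartheta$ to contain $\Phi_m$. After an outcome $x\neq\perp$, Bob measures $j$. The output pairs are then exactly in the Bell state $\Pi_j$, which he corrects by a Pauli operator. The number $L$ is the size of the original protocol. ∎

### 3. Large outputs

The next construction needs no relation between $\eta$ and the number of ebits. Its target is
$$
|\chi_{k,t}\rangle=\frac{|11\rangle|\Phi_k\rangle+\sqrt t\,|00\rangle|00\rangle}{\sqrt{1+t}},
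$$
where the first factor consists of one qubit for each party.

**Lemma 8.** *Let $0<t<\frac13$. Suppose that an LOCC protocol of size $L_0$ distils $k\geq1$ ebits with error at most $t^3$ from every state on $T$. Then LOCC assisted by $\tau_{3t,\,2^kL_0}$ and two ebits produces $\chi_{k,t}$ exactly from every state on $T$.*

**Proof.** Call the output registers $A_1B_1$, and write
$$
V_x=|\Phi_k\rangle_{A_1B_1}\otimes G_x+R_x,\qquad R_x=(\mathbb 1-\Phi_k)V_x .
$$
Then $\sum_xR_x^\dagger R_x=N$ and $\sum_xG_x^\dagger G_x=\mathbb 1-N$. Append two $k$-qubit registers $A_0B_0$ in the state $|00\rangle$. The enlarged protocol has size $2^kL_0$.

Let $F=F_1F_2$ consist of two qubits, and define on $T$
$$
Y_x=\Big(|1\rangle_{F_1}|\Phi_k\rangle_{A_0B_0}+\sqrt t\,|0\rangle_{F_1}|00\rangle_{A_0B_0}\Big)\otimes
\Big(\frac{|0\rangle_{F_2}|00\rangle_{A_1B_1}\otimes G_x}{\sqrt{1-t}}+\frac{|1\rangle_{F_2}\otimes R_x}{t}\Big).
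$$
Let $U$ swap $A_0\leftrightarrow A_1$ and $B_0\leftrightarrow B_1$ when $F$ is $|10\rangle$, and act trivially on the other basis states of $F$. Put $Z_x=UY_x$ and $|v\rangle=\sqrt{1-t}\,|10\rangle+\sqrt t\,|01\rangle$. Then
$$
\langle v|Z_x=|00\rangle_{A_0B_0}\otimes\big(|\Phi_k\rangle\otimes G_x+R_x\big)=|00\rangle_{A_0B_0}\otimes V_x
$$
on $T$, and
$$
\Big\|\sum_xZ_x^\dagger Z_x\Big\|\le(1+t)\Big(\frac1{1-t}+t\Big)\le\frac1{1-3t}.
$$
Apply Lemma 7 with $\vartheta$ locally isometric to $\chi_{k,t}$. This is possible because both local dimensions are at least $4^k\geq2^k+1$.

After an outcome $x\ne\perp$, Bob coherently copies $F_1F_2$ in the computational basis and teleports the copies to Alice, using the two ebits. Each party can now undo its half of $U$. The state is proportional to $Y_x\psi$ with both flags shared. Its first tensor factor is $\chi_{k,t}$, and the second is discarded. ∎

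## C. From independent copies to a subspace

For $0\le\lambda<\infty$ let $\mathcal K_\lambda=\{\sigma:D(\sigma\|\rho)\le\lambda\}$. This set is compact and convex. Write $d=|A||B|$.

**Lemma 9.** *Let $0\le N_n\le\mathbb 1$ be permutation-invariant operators and let $c>0$. Suppose that, for large $n$, $\operatorname{Tr}N_n\sigma^{\otimes n}\le2^{-cn}$ for all $\sigma$ in an open set of states $\mathcal O\supseteq\mathcal K_\lambda$. Then there are $c'>0$ and projectors $T_n$ such that, for large $n$,*
$$
\operatorname{Tr}\rho^{\otimes n}(\mathbb 1-T_n)\le2^{-n\lambda},\qquad\|T_nN_nT_n\|\le2^{-c'n}. \tag{5}
$$

**Proof.** Let $g\le(n+1)^{d^2}$ be the dimension of the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes n}$. Its projector is $g\int\varphi^{\otimes n}d\varphi$, where $d\varphi$ is the uniform measure on pure states. Let $\sigma_\varphi$ be the first marginal of $\varphi$, and put $\omega_n=\int\sigma_\varphi^{\otimes n}d\varphi$.

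Then $\sigma^{\otimes n}\le g\omega_n$ for all $\sigma$. Also $\omega_n$ commutes with every tensor power of a unitary, and hence with every permutation-invariant operator.

Let $T_n$ be the spectral projector $\{\rho^{\otimes n}\ge2^{-n\lambda}\omega_n\}$. The first inequality in (5) is immediate. For $0<s<1$, commutativity gives
$$
T_n\le2^{ns\lambda}(\rho^s)^{\otimes n}\omega_n^{-s},\qquad\omega_n^{-s}\sigma^{\otimes n}\le g^s(\sigma^{1-s})^{\otimes n}.
$$
Therefore
$$
\operatorname{Tr}T_n\sigma^{\otimes n}\le g\,\big(2^{s\lambda}\operatorname{Tr}\sigma^{1-s}\rho^s\big)^n. \tag{6}
$$
As $s\downarrow0$, the Rényi divergence $-\frac1s\log\operatorname{Tr}\sigma^{1-s}\rho^s$ increases to $D(\sigma\|\rho)$. The open sets on which the bracket in (6) is less than one thus increase and cover the compact complement of $\mathcal O$. For some $s$, the bracket is at most a constant $\theta<1$ on that complement.

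Suppose $T_nN_nT_n\ne0$. The normalised projector onto its top eigenspace is permutation invariant, so it has a symmetric purification $|u\rangle=T_n|u\rangle$. We have
$$
|u\rangle=g\int|\varphi^{\otimes n}\rangle\langle\varphi^{\otimes n}|T_n|u\rangle\,d\varphi .
$$
The triangle and Cauchy–Schwarz inequalities give
$$
\|T_nN_nT_n\|=\|N_n^{1/2}u\|^2\le g^2\max_\sigma\big(\operatorname{Tr}N_n\sigma^{\otimes n}\big)\big(\operatorname{Tr}T_n\sigma^{\otimes n}\big)\le g^2\max\{2^{-cn},g\theta^n\}.
$$
This proves the second inequality. ∎

**Proposition 10.** *Suppose that $E_d(\sigma)>r\ge0$ for all $\sigma\in\mathcal K_\lambda$. Then there are $r'>r$, $c'>0$, projectors $T_n$, and LOCC protocols of size $2^{O(n)}$ distilling $\lceil r'n\rceil$ ebits, whose error operators satisfy (5) for large $n$.*

**Proof.** *Local protocols.* For $\sigma\in\mathcal K_\lambda$, choose $\xi\in(0,\frac14)$ small and then a large block length $b$. This gives a protocol taking $\sigma^{\otimes b}$ to $j$ ebits with error less than $\xi$, where
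$$
\big(j(1-4\xi)-1\big)/b>r. \tag{7}
$$
The error stays below $\xi$ on an open neighbourhood of $\sigma$.

Apply this protocol to $\nu$ blocks. Follow it with (F4), taking $\mathcal E$ to be the Pauli operators that act on at most $2\xi\nu$ blocks. Since $\log|\mathcal E|\le\nu+4\xi j\nu$, the output has at least $\nu(j(1-4\xi)-1)-2$ ebits.

The error operator of the second stage is positive and vanishes on the corresponding Bell vectors, so it vanishes on their span. The error is therefore at most the probability that more than $2\xi\nu$ blocks fail the projection onto $\Phi_j$. By Hoeffding's inequality this is at most $e^{-2\xi^2\nu}$ throughout the neighbourhood.

*One protocol for all of $\mathcal K_\lambda$.* Choose a finite subcover $(\mathcal O_i)$, and let $r''>r$ be the least of its rates (7). There is $\zeta>0$ such that every ball of states of radius $3\zeta$ centred in $\mathcal K_\lambda$ lies in some $\mathcal O_i$. Let $\mathcal O$ be the open $\zeta$-neighbourhood of $\mathcal K_\lambda$. Fix $f>0$ and $r'$ with $r<r'<(1-f)r''$.

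Use local tomography on $\lceil fn\rceil$ copies. Except with exponentially small probability, uniformly in the true state, the estimate is within $\zeta$ of it. If the true state is in $\mathcal O$, the $\zeta$-ball about such an estimate contains the true state and lies in some $\mathcal O_i$. Run the protocol for such an index on the remaining copies, choosing arbitrarily if none exists. This distils $\lceil r'n\rceil$ ebits with exponentially small error uniformly on $\mathcal O$, and has size $2^{O(n)}$.

*Symmetrisation.* By Carathéodory's theorem, the average of the error operator over all permutations is a convex combination of at most $d^{2n}+1$ permuted copies. Let the parties first apply a permutation drawn from that distribution. The size remains $2^{O(n)}$, the error on tensor powers is unchanged, and the error operator is permutation invariant. Apply Lemma 9. ∎

## D. The catalyst

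For a pure state $\varphi$ with Schmidt probabilities $(p_i)$, let $S_\varphi$ be the random variable equal to $-\log p_i$ with probability $p_i$. Under tensor products these variables add independently.

**Lemma 11.** *If $\Pr[S_\varphi\le s]\le\Pr[S_\psi\le s]+\Delta$ for all real $s$, then LOCC converts $\varphi$ into $\psi$ with error at most $2\Delta$.*

**Proof.** We may assume $\Delta\le1$. Let $P(k)$ and $Q(k)$ be the sums of the $k$ largest Schmidt probabilities of $\varphi$ and $\psi$. We have
$$
P(k)=\min_{u\ge0}\Big[ku+\sum_i(p_i-u)_+\Big]=\min_{u\ge0}\big[ku+\mathbb E\,(1-u2^{S_\varphi})_+\big].
$$
The function $s\mapsto(1-u2^s)_+$ is non-increasing with values in $[0,1]$. Hence $P(k)\le Q(k)+\Delta$.

Take the probability vector with partial sums $\min\{1,Q(k)+\Delta\}$ for $k\ge1$, the steepest approximation of [26]. It majorises $(p_i)$ and lies within total variation distance $\Delta$ of the Schmidt probabilities of $\psi$. By (F5) we can reach the corresponding pure state, whose overlap with $\psi$ is at least $(1-\Delta)^2$. ∎

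**Lemma 12.** *For $0<\kappa\le1$ and an integer $w\geq1$, there is a pure state $\beta$ of Schmidt rank at most $2^{3w+3}/\kappa$ with the following property. Suppose that $\ell\geq1$ is an integer, $0<\delta\le\frac12$, and $\delta\ell2^{\kappa\ell}\le1$. Then LOCC performs each of these conversions with error at most $4\cdot2^{-\kappa w}$:*

*(a) $\beta\otimes\Phi_3\to\beta\otimes\tau_{\delta,L}$, if $\log(L/\delta)\le\ell$;*

*(b) $\beta\otimes\chi_{k,t}\to\beta\otimes\Phi_{k-2}$, if $2\le k\le\ell$ and $t\le\delta$.*

**Proof.** Let $J$ have distribution $\mu(j)\propto2^{-\kappa|j|}$ on the integers. Then $\mu(0)\ge\kappa/4$ and $\Pr[|J|>w]\le2^{-\kappa w}$. Let $\tilde J$, with distribution $\tilde\mu$, be $J$ conditioned on $|J|\le w$.

Put $h=2w+\log(4/\kappa)$, so that $2^{j+h}\tilde\mu(j)\ge1$ for $|j|\le w$. Define the Schmidt probabilities of $\beta$ by splitting each $\tilde\mu(j)$ into $\lceil2^{j+h}\tilde\mu(j)\rceil$ equal parts. The Schmidt rank is at most $2^{w+h+1}$, and
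$$
\tilde J+h\le S_\beta\le\tilde J+h+1. \tag{8}
$$

Let $Y$ be an independent Bernoulli variable with mean $\delta$. For every integer $j$,
$$
\Pr[J+\ell Y\ge j]=\Pr[J\ge j]+\delta\sum_{i=j-\ell}^{j-1}\mu(i)\le\Pr[J\ge j]+\mu(j-1),
$$
because each term in the sum is at most $2^{\kappa\ell}\mu(j-1)$. Write $\preceq$ for stochastic order. The last inequality and the symmetry of $J$ give
$$
J+\ell Y\preceq J+1,\qquad J-1\preceq J-\ell Y. \tag{9}
$$

For (a), we have $S_\tau\preceq1+\ell Y$. By (8), the variable of the source dominates $\tilde J+h+3$, while that of the target is dominated by $\tilde J+h+2+\ell Y$.

For (b), we have $k-\ell Y\preceq S_\chi$. The variable of the source dominates $\tilde J+h+k-\ell Y$, while that of the target is dominated by $\tilde J+h+k-1$.

In both cases, replacing $\tilde J$ by $J$ changes each distribution function by at most $2^{-\kappa w}$. By (9), Lemma 11 applies with $\Delta=2\cdot2^{-\kappa w}$. ∎

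## E. Proofs of the main results

### 1. Theorem 2: achievability

There is nothing to prove if the minimum in (3) is zero. Otherwise take $\lambda\geq0$ strictly below it, so that Proposition 10 applies. Put
$$
k=\lceil r'n\rceil,\qquad t=2^{-c'n/3},\qquad\delta=3t .
$$
Lemma 8 requires a seed $\tau_{\delta,L}$ with $L=2^{O(n)}$. Hence $\ell=\lceil\max\{k,\log(L/\delta)\}\rceil$ is $O(n)$. For a small enough constant $\kappa>0$, we have $\delta\ell2^{\kappa\ell}\le1$ for large $n$.

Take $\beta$ from Lemma 12 with $w=\lceil(n\lambda+2)/\kappa\rceil$, and let $C_n=\beta\otimes\Phi_5$. This is a pure state on $O(n)$ qubits. The protocol has three steps:
$$
\begin{aligned}
\rho^{\otimes n}\otimes\beta\otimes\Phi_5
&\longrightarrow\rho^{\otimes n}\otimes\beta\otimes\tau_{\delta,L}\otimes\Phi_2&&\text{by Lemma 12(a),}\\
&\longrightarrow\beta\otimes\chi_{k,t}&&\text{by Lemma 8,}\\
&\longrightarrow\beta\otimes\Phi_{k-2}=C_n\otimes\Phi_{k-7}&&\text{by Lemma 12(b).}
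\end{aligned}
$$
The middle step is exact on $T_n$, so its error is at most $2^{-n\lambda}$ by (5). The choice of $w$ gives the same bound for the other two steps. Thus $\varepsilon_n\le9\cdot2^{-n\lambda}$, and the yield tends to $r'>r$.

### 2. Theorem 2: converse

Let $E_d(\sigma)\le r$. Consider catalytic protocols with $\liminf m_n/n>r$, or with $m_n\geq1$ if $r=0$. Since $C_n$ is pure, the error (1) is given by an error operator $N_n$. We claim that
$$
\text{for every }c>0,\qquad\operatorname{Tr}N_n\sigma^{\otimes n}>2^{-cn}\quad\text{for all large }n. \tag{10}
$$

Suppose this fails along a subsequence. The catalyst can be prepared exactly from $q=2^{o(n)}$ ebits. Use it $M=n(q+1)$ times on fresh copies of $\sigma^{\otimes n}$. This gives $m_nM$ ebits with error $\xi\le M^22^{-cn}$, which tends to zero.

Starting from $(\sigma\otimes\Phi)^{\otimes nM}$, we also have $nM-q$ unused ebits. Lemma 6 and (F2) therefore imply
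$$
nM\big(E_d(\sigma)+1\big)\ge E_d\big((\sigma\otimes\Phi)^{\otimes nM}\big)\ge nM-q+m_nM(1-2\xi)-1 .
$$
It follows that
$$
E_d(\sigma)\ge\frac{m_n}{n}(1-2\xi)-\frac1{n^2}.
$$
Under either assumption on $m_n$, the right-hand side exceeds $r$ for large $n$ in the subsequence. This contradiction proves (10).

By (10) and (F1), $\limsup_n-\frac1n\log\varepsilon_n\le D(\sigma\|\rho)$. Minimising over $\sigma$ completes the proof. ∎

### 3. Corollary 3

If one party holds a qubit, then $\mathcal U=\mathrm{PPT}$ [27, 28]. In dimensions $2\times2$ and $2\times3$, also $\mathrm{PPT}=\mathcal S$ [28].

Let $\rho$ be an entangled isotropic state in local dimension $d$, with maximally entangled overlap $f>1/d$. By (F3) and data processing, $D(\mathcal U\|\rho)$ is at least the binary relative entropy between $1/d$ and $f$. The separable isotropic state with overlap $1/d$ attains this value.

Finally, if $\rho$ is supported on $\operatorname{span}\{|ii\rangle\}$, so is every $\sigma$ with $D(\sigma\|\rho)<\infty$. Such states satisfy $E_d(\sigma)=S(\sigma_B)-S(\sigma)$ [29, 30]. ∎

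### 4. Theorem 4

*Converses.* In (a), the test answers "separable" on $\sigma^{\otimes n}$ with probability tending to one for each $\sigma\in\mathcal S$. Now (F1) gives the bound.

In (b), take $\sigma\in\mathcal U$ and replace the seed by a nearest separable state. The output from $\sigma^{\otimes n}$ is then undistillable, so its error is at least $\frac12$ by (F3). With the actual seed the error is at least $\frac12-o(1)$, and (F1) applies. For (c), use the same argument with a PPT state $\sigma$ and a nearest PPT auxiliary state.

*Achievability in (a).* Let $0\le\lambda<D(\mathcal S\|\rho)$. The compact convex sets $\mathcal S$ and $\mathcal K_\lambda$ are disjoint. Choose a Hermitian $H$ with $\operatorname{Tr}H\sigma\le-1$ on $\mathcal S$ and $\operatorname{Tr}H\sigma>1$ on $\mathcal K_\lambda$. Expand $H=\sum_yh(y)E_y$, where $(E_y)$ is a product of two local informationally complete measurements.

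Measure every copy, and call the transcript *low* if $\sum_ih(y_i)<0$. For a separable input, the state of each copy conditioned on the earlier outcomes is separable. By Azuma's inequality, the transcript is low with probability $1-2^{-\Omega(n)}$, uniformly over separable inputs.

For $\sigma^{\otimes n}$ with $\operatorname{Tr}H\sigma>1$, the transcript is low with uniformly exponentially small probability. Lemma 9 gives $T_n$ on which that probability is at most $t^2$, where $t=2^{-c'n/2}$.

Let $|v\rangle=|0\rangle$ and $|f\rangle=\sqrt t\,|0\rangle+\sqrt{1-t}\,|1\rangle$. On $T_n$, set $Z_x=t^{-1/2}|f\rangle\otimes V_x$ for low transcripts and $Z_x=|0\rangle\otimes V_x$ otherwise. Then $\|\sum_xZ_x^\dagger Z_x\|\le1+t$, so Lemma 7 applies with $\delta=t$ and $L=2^{O(n)}$.

Answer "separable" only if the transcript is low and Bob finds his flag orthogonal to $|f\rangle$. This never happens on $T_n$, so the error on $\rho^{\otimes n}$ is at most $2^{-n\lambda}$. The seed is at trace distance $\sqrt t$ from $|00\rangle$. By Lemma 7(ii), every separable input is therefore declared separable with probability at least $(1-2^{-\Omega(n)})(1-t)-\sqrt t$, which tends to one.

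*Achievability in (b).* For $0\le\lambda<D(\mathcal U\|\rho)$, apply Proposition 10 with $r=0$ and keep $m$ of the output pairs. Lemma 1 makes the protocol exact on $T_n$, using a seed with $\delta=2^{m+1-c'n/2}$ and $L=2^{O(n)}$. The error is at most $2^{-n\lambda}$.

*Achievability in (c).* Let $0\le\lambda<D(\mathrm{PPT}\|\rho)$. Every state that is not PPT becomes distillable when tensored with a suitable PPT state [31]. By (F6) and compactness, finitely many such states serve all of $\mathcal K_\lambda$. Let $\omega$ be their tensor product. There is $\zeta>0$ such that every state within $\zeta$ of $\{\sigma\otimes\omega:\sigma\in\mathcal K_\lambda\}$ is distillable.

Suppose that $D(\pi_{01\dots k}\|\rho\otimes\omega^{\otimes k})\le\lambda$. Then $\pi_0\in\mathcal K_\lambda$, and strong subadditivity gives
$$
\sum_{j=1}^kD(\pi_{0j}\|\pi_0\otimes\omega)\le D(\pi\|\pi_0\otimes\omega^{\otimes k})\le\lambda .
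$$
Fix $k$ large in terms of $\lambda$ and $\zeta$. By Pinsker's inequality, some $\pi_{0j}$ is within $\zeta$ of $\pi_0\otimes\omega$, so $\pi$ is distillable.

The protocol of (b) thus achieves exponent $\lambda$ for $\rho\otimes\omega^{\otimes k}$. Viewed as a protocol for $\rho$, its auxiliary state is $\tau_{\delta,L}\otimes\omega^{\otimes kn}$, which is exponentially close to a PPT state. ∎

## F. Necessity of assistance: proof of Proposition 5

The operator pencil below, and its analysis near $z=-1$, are those used for distillation yields in [11]. Write $D_p=D(\mathcal S\|\rho_p)$, and let $\Gamma$ denote partial transposition.

**Lemma 13.** *For $0<p<\frac12$ there is $\gamma>0$ such that, for large $n$, no operator $0\le N\le\mathbb 1$ satisfies all of*
$$
\operatorname{Tr}N\rho_{1/2}^{\otimes n}\ge2^{-\gamma n},\qquad\|N^\Gamma\|\le2^{\gamma n},\qquad\operatorname{Tr}N\rho_p^{\otimes n}\le2^{-n(D_p-\gamma)}. \tag{11}
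$$

**Proof.** Suppose that (11) holds. Put $X(z)=\Phi+z(\mathbb 1-\Phi)/3$ and
$$
P(z)=\operatorname{Tr}NX(z)^{\otimes n}=\sum_i\binom ni a_iz^i,\qquad0\le a_i\le1 .
$$
The function $u(z)=\frac1n\log|P(z)|-\log(2\sqrt{|z|})$ is subharmonic for $z\ne0$.

Let $z_0=p/(1-p)$. Since $|P(z)|\le P(|z|)$, the last condition in (11) gives $u\le\gamma$ on $|z|=z_0$. Also $u\le0$ on $|z|=1$. Hence $u\le\gamma$ on the annulus between these circles.

Direct diagonalisation gives
$$
\|X(z)^\Gamma\|_1=\tfrac12\big(|z+3|+|z-1|\big)\le2\sqrt{1+|z+1|^2/4}.
$$
Use this with the second condition in (11) for $|z|\geq1$, and use the annulus bound otherwise. For all $|z|\ge z_0$ we obtain
$$
u(z)\le\gamma+\phi(z),\qquad\phi(z)=|z+1|^2-\tfrac12\max\{0,\log|z|\}.
$$
The mean of $\phi$ on the circle $|z+1|=s$ is $-s/(2\pi\ln2)+O(s^2)$. Fix $s<1-z_0$ for which this is negative. The harmonic extension of these boundary values to the disc is then at most some $-a<0$ on an arc of the unit circle around $-1$. On that arc, $u\le\gamma-a$.

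Let $\nu>0$ be the harmonic measure of the arc in the annulus, seen from $x=\sqrt{z_0}$. Then
$$
u(x)\le\gamma-a\nu , \tag{12}
$$
where $a$ and $\nu$ depend only on $p$.

On the other hand, the first condition in (11) gives $P(1)\ge2^{n-\gamma n}$. By Hoeffding's inequality, the terms with $i>n(\frac12+\sqrt\gamma)$ contribute at most $2^ne^{-2\gamma n}$. For large $n$ this is less than half of $P(1)$, and so
$$
u(x)\ge-\gamma-\tfrac1n-\sqrt\gamma\,\log(1/x).
$$
For small $\gamma$ and large $n$, this contradicts (12). ∎

It remains to check the first two conditions of (11) in each setting.

For (a), let $\Lambda$ be a PPT channel with catalyst $\Phi_q$, where $q\ge0$. The map $\Lambda^\Gamma=\Gamma\circ\Lambda\circ\Gamma$ is a channel. For every operator $X$,
$$
|\operatorname{Tr}(\mathbb 1-N)X|=\big|\operatorname{Tr}\Phi_{m+q}^\Gamma\,\Lambda^\Gamma(X^\Gamma\otimes\Phi_q^\Gamma)\big|\le2^{-m-q}\,2^q\,\|X^\Gamma\|_1\le\tfrac12\|X^\Gamma\|_1 .
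$$
The same cancellation holds if the rank of the catalyst is not a power of two. Thus $\|N^\Gamma\|\le\frac32$ and $\operatorname{Tr}N\rho_{1/2}^{\otimes n}\ge\frac12$.

For (b), the partial transpose of the auxiliary state has trace norm $2^{o(n)}$. That of the target has operator norm at most one, where for testing the target is the classical answer "entangled". The same estimate gives $\|N^\Gamma\|\le2^{o(n)}$. The first condition in (11) follows from (10) for catalysts, and from the converse arguments in Note E.4 for seeds.

In each case the last condition in (11) must fail for all large $n$, which proves the proposition. ∎
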